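\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\logit}{\mathrm{logit}}

\title{Minimax Optimal Aggregation of Conditionally Independent Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When experts forecast a binary event from conditionally independent evidence, Bayes' rule says how to combine their forecasts, provided that one knows the prior. \citet{abs} asked how much squared error must be lost, in the worst case, by an aggregator who sees only the forecasts. For two experts they proved a lower bound of $(5\sqrt5-11)/8=0.022542\ldots$ and left the exact value open. Later work reduced the upper bound to about $0.0226$ without closing the gap. We show that the lower bound is exact, and that it is attained by a simple rational function of the two forecasts. The proof keeps one moment constraint on the full-information posterior and exhibits a dual certificate for every prior. It can be checked by hand. The same rule remains optimal when the experts share some of their evidence. For $n$ experts, the minimax regret was known to lie between $1/4-O(\sqrt{\ln n/n})$ and the trivial value $1/4$. We prove that it equals $1/4-(2+o(1))\ln n/n$. Both results hold whether or not the experts' signals are required to be identically distributed.
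\end{abstract}

\section{Introduction}
Predictions often reach their user from several sources. One model reads an image, another reads a laboratory report, and each returns a probability for the same diagnosis. The user needs a single probability, and may have no labeled data from which to learn a combination. Even when both models are perfectly calibrated and their evidence is independent given the diagnosis, the right combination depends on the base rate, which the two numbers do not reveal. Two questions arise:

\begin{center}
\textbf{With Two Experts:} \textit{Which rule loses the least against an aggregator who knows the whole distribution, and how much does it lose?}
\end{center}

\begin{center}
\textbf{With Many Experts:} \textit{How much better can any rule do, in the worst case, than one that ignores the forecasts?}
\end{center}

\textbf{With Two Experts:} Let $Y\in\{0,1\}$ have prior $\mu$, and let $x_1,x_2$ be the posteriors of two experts whose signals are independent given $Y$. The posterior given both signals is \citep{bordley}
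\begin{equation}\label{eq:bayes2}
\frac{(1-\mu)A}{(1-\mu)A+\mu B},\qquad\text{where } A=x_1x_2,\quad B=(1-x_1)(1-x_2).
\end{equation}
The prior matters a great deal. Two forecasts of $1/2$ should be combined into $0.8$ if $\mu=0.2$, and into $0.2$ if $\mu=0.8$. \citet{abs} proposed to judge a rule by its \emph{regret}, which is its excess squared error over (\ref{eq:bayes2}), in the worst case over priors and signal distributions. They showed that the minimax regret is at least $(5\sqrt5-11)/8$ and at most about $0.0250$. Subsequent work has come very close to the lower bound \citep{guo25,chen26}. Numerical search, however, cannot decide whether that bound is the true value.

\textbf{With Many Experts:} Additional experts help the benchmark more than they help the aggregator. Many weak signals can together reveal $Y$ to someone who knows the prior, while a small change in the prior shifts all the forecasts just as a change in $Y$ would. \citet{abs} used this effect to show that the minimax regret tends to $1/4$, which is what the constant forecast $1/2$ guarantees. Their argument leaves open how large the best rule's advantage over that constant is.

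We answer the first question exactly, and the second to leading order, including the constant.

\subsection{Our Results}
Write $R_n$ for the minimax regret with $n$ conditionally independent experts.
\begin{enumerate}
\item In Section \ref{sec:two} we prove that $R_2=(5\sqrt5-11)/8$. With $A$ and $B$ as in (\ref{eq:bayes2}), an optimal rule is
\[
f^\star(x_1,x_2)=\frac{A(A+3B)}{A^2+6AB+B^2}.
\]
The value is the same for identically distributed signals.
\item In Section \ref{sec:consequences} we show that $f^\star$ keeps its guarantee when the experts have some evidence in common, including when one of them knows everything that the other knows. We also show that no rule that rescales the sum of the log-odds is optimal.
\item In Section \ref{sec:many} we prove that $R_n=1/4-(2+o(1))\ln n/n$. The lower bound uses identically distributed Gaussian signals. The matching rule doubles the distance of the average forecast from $1/2$ and adds a small correction for confident experts.
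\end{enumerate}

\subsection{Related Work}
The model and both questions come from \citet{abs}. The two-expert lower bound is theirs, and we reproduce its short proof for completeness. Their upper bounds apply Bayes' rule with a prior guessed from the forecasts. Our rule has this form too, with a different guess. They also showed that $(5\sqrt5-11)/8$ is the minimax regret for two Blackwell-ordered experts, using another rule. For $n$ experts they proved $R_n\ge 1/4-O(\sqrt{\ln n/n})$. Our lower bound uses their idea of making outcome $1$ under one prior look like outcome $0$ under another.

Several papers have worked on the two-expert gap. \citet{guo25} give an algorithmic framework that approximately solves the game between the aggregator and nature, and compute a rule with regret about $0.0226$. \citet{chen26} obtain regret just below $0.0226$ by pooling linearly in log-odds, a type of rule used earlier by \citet{satopaa}. To our knowledge these are the best previous upper bounds. Other work changes the assumptions or the benchmark. \citet{neyman} prove guarantees for averaging, and for extremized averaging, when signals are informational substitutes. \citet{guo26} study a max-min payoff benchmark for calibrated forecasts and compute it by linear programming.

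Our two-expert upper bound is a duality argument. We let an adversary choose a conditional mean subject only to a moment constraint, and attach a multiplier to that constraint so that the adversary's problem becomes pointwise. \citet{kiyani} use this technique to derive minimax decision rules for partially calibrated forecasts. In the form of supporting lines to a concave envelope, it is also standard in Bayesian persuasion \citep{kg}. We need only weak duality, which we prove directly.

\section{Robust Aggregation and Conditional Independence}\label{sec:model}
This section defines the problem and records the identities used in the proofs.

\textbf{Information Structures.}
An information structure $I$ is a joint distribution of an outcome $Y\in\{0,1\}$ and signals $S_1,\ldots,S_n$ taking values in standard Borel spaces. Let $\mathcal I_n$ be the set of structures in which $\mu=\Prob(Y=1)\in(0,1)$ and the signals are independent given $Y$. Expert $i$ reports $X_i=\Prob(Y=1\mid S_i)$. The benchmark is $X^\star=\Prob(Y=1\mid S_1,\ldots,S_n)$.

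\textbf{Minimax Regret.}
A rule is a measurable function $f:[0,1]^n\to[0,1]$. Writing $X=(X_1,\ldots,X_n)$, its regret is
\[
\Reg(f,I)=\E\big[(f(X)-Y)^2\big]-\E\big[(X^\star-Y)^2\big]=\E\big[(f(X)-X^\star)^2\big],
\]
and
\[
R_n=\inf_f\ \sup_{I\in\mathcal I_n}\Reg(f,I).
\]
We define $R_n^{\rm iid}$ in the same way, with the supremum restricted to signals that are also identically distributed given $Y$. Thus $R_n^{\rm iid}\le R_n\le 1/4$.

\textbf{Centered Coordinates.}
It is convenient to work on $[-1,1]$. Set
\[
\omega=2Y-1,\qquad m=2\mu-1,\qquad Z_i=2X_i-1,\qquad Z^\star=2X^\star-1 .
\]
Since $Z_i$ and $Z^\star$ are conditional expectations of $\omega$, they all have mean $m$. Let $Q$ be the product of the marginal laws of the signals. By Bayes' rule and conditional independence, the signals have the following densities with respect to $Q$, given $\omega=\pm1$:
\begin{equation}\label{eq:density}
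\Lambda_\pm=\prod_{i=1}^n\frac{1\pm Z_i}{1\pm m}.
\qquad\text{Hence}\qquad
X^\star=\frac{\mu\Lambda_+}{\mu\Lambda_++(1-\mu)\Lambda_-}\quad\text{almost surely.}
\end{equation}
For $n=2$ this is (\ref{eq:bayes2}), and in particular $A+B>0$ almost surely.

\begin{remark}
Randomization does not help the aggregator. By Jensen's inequality, replacing a randomized rule by its mean cannot increase its regret on any structure. Our lower bounds therefore cover randomized rules as well.
\end{remark}

\section{The Optimal Rule for Two Experts}\label{sec:two}

\subsection{The Exact Minimax Regret}

\begin{theorem}[Exact minimax regret for two experts]\label{thm:two}
Let $A=x_1x_2$ and $B=(1-x_1)(1-x_2)$, and define
\[
f^\star(x_1,x_2)=\frac{A(A+3B)}{A^2+6AB+B^2},
\]
with $f^\star=1/2$ when $A=B=0$. Then
\[
R_2^{\rm iid}\;=\;R_2\;=\;\sup_{I\in\mathcal I_2}\Reg(f^\star,I)\;=\;\frac{5\sqrt5-11}{8}.
\]
\end{theorem}

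\textbf{Interpretation.}
The rule applies Bayes' formula twice. It first evaluates (\ref{eq:bayes2}) with the uniform prior, obtaining $q=A/(A+B)$. It then guesses that the true prior lies halfway between $1/2$ and $q$, and evaluates (\ref{eq:bayes2}) again with that guess. High forecasts are thus attributed partly to a high prior, but the guess always stays in $[1/4,3/4]$.

The analysis rests on the fact that $f^\star$ and the benchmark depend on the forecasts through the same scalar. With $p=(A-B)/(A+B)\in[-1,1]$, we have
\begin{equation}\label{eq:pcoords}
2f^\star-1=\frac{p}{2-p^2},\qquad Z^\star=\frac{p-m}{1-pm}.
\end{equation}
Once the prior is fixed, nature's choice of two signal distributions matters only through the law of $p$. We allow nature every law that satisfies the single constraint $\E[Z^\star]=m$. The resulting problem is linear, and a solution of its dual is a line that lies above an explicit function of $p$.

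\begin{lemma}[Dual certificates]\label{lem:dual}
Fix $m\in(-1,1)$ and define
\[
G_m(p)=\frac{(1-p^2)^2(2m-p)^2}{(2-p^2)^2(1-pm)}.
\]
Suppose that $G_m(p)\le\alpha+\beta(1-p)$ for all $p\in[-1,1]$. Then every $I\in\mathcal I_2$ with prior $(1+m)/2$ satisfies
\[
4\,\Reg(f^\star,I)\;\le\;\alpha\,\frac{1+m^2}{1-m^2}+\beta\,\frac{1-m}{1+m}.
\]
\end{lemma}

By symmetry it suffices to consider $m\ge0$. Two families of lines cover this range.

\begin{proposition}[A certificate for every prior]\label{prop:lines}
Let $\rho=(5\sqrt5-11)/2$. For all $p\in[-1,1]$:
\begin{enumerate}
\item[(a)] if $\frac14\le m<1$, then $G_m(p)\le\rho\,\dfrac{1+m}{1-m}\,(1-p)$;
\item[(b)] if $0\le m\le\frac14$, then $G_m(p)\le\dfrac{1-4m}{16}+\dfrac m2\,(1-p)$.
\end{enumerate}
\end{proposition}

At $m=(\sqrt5-1)/2$, the line in (a) touches $G_m$ at $p=0$ and at $p=1$. These contact points correspond to a worst-case structure, in which each expert either reports $1/2$ or is certain that $Y=1$.

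\subsection{Shared Evidence and Log-Odds Pooling}\label{sec:consequences}
Experts often have some evidence in common. Say that a structure has \emph{shared evidence} if expert $i$ observes $(S_0,S_i)$, where $S_1$ and $S_2$ are independent given $(Y,S_0)$. The benchmark observes all three signals, and the aggregator still sees only the two forecasts. A constant $S_0$ gives $\mathcal I_2$. A constant $S_1$ or $S_2$ gives Blackwell-ordered experts, one of whom knows everything that the other knows.

\begin{corollary}[Shared evidence has no additional cost]\label{cor:shared}
Over all structures with shared evidence, the minimax regret is $(5\sqrt5-11)/8$, and $f^\star$ attains it.
\end{corollary}

\noindent\emph{Proof.}
Condition on $S_0$. If $\Prob(Y=1\mid S_0)\in(0,1)$, the conditional structure belongs to $\mathcal I_2$ and Theorem \ref{thm:two} applies. Otherwise both forecasts, the benchmark and $f^\star$ all equal $Y$. Averaging over $S_0$ gives the upper bound. The lower bound holds because the class contains $\mathcal I_2$. \qed

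\begin{tcolorbox}[colback=gray!6,colframe=gray!55!black,sharp corners]
\centering
\emph{One closed-form rule is minimax optimal whether the two experts' evidence is conditionally independent, partly shared, or nested. The aggregator need not know which case holds.}
\end{tcolorbox}

The more familiar rules that depend only on $p$ are the log-odds pools $f_\gamma$, defined for $\gamma>0$ by
\[
\logit f_\gamma(x_1,x_2)=\gamma\,(\logit\,x_1+\logit\,x_2),\qquad \logit\,x=\ln\frac{x}{1-x},
\]
and extended by continuity wherever $A+B>0$. They can come close to the optimum, but none reaches it.

\begin{proposition}[Log-odds pools are suboptimal]\label{prop:logit}
For every $\gamma>0$, we have $\sup_{I\in\mathcal I_2}\Reg(f_\gamma,I)>R_2$.
\end{proposition}

\textbf{Implications.}
The proof identifies two requirements. Forecasts near $(1/2,1/2)$ force $\gamma=1/2$, which is the geometric mean of the odds. But this mean gives too little weight to an expert who is nearly certain. The rule $f^\star$ meets both requirements. If $P=A/B$ is the product of the experts' odds, then the odds of $f^\star$ are $P(P+3)/(3P+1)$. This agrees with $\sqrt P$ to second order at $P=1$, and is asymptotically proportional to $P$ as $P\to0$ and as $P\to\infty$.

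\section{Beyond Two Experts: Sharp Asymptotics}\label{sec:many}
We now let the number of experts grow. Write $\clip_M(x)=\max\{-M,\min\{M,x\}\}$ and $L=\ln n$. For $n\ge3$ and forecasts with centered values $z_i=2x_i-1$, define
\begin{equation}\label{eq:manyrule}
\varphi_n(z)=\Big(2-\frac1L\Big)\frac1n\sum_{i=1}^n z_i
\;+\;\frac{L^3}{n}\,\clip_{L^7}\Big(\sum_{i=1}^n \mathrm{sgn}(z_i)\,\mathbf 1\{|z_i|>1/L\}\Big),
\end{equation}
and let $g_n=(1+\clip_1(\varphi_n))/2$ be the corresponding rule.

\begin{theorem}[Sharp asymptotics for many experts]\label{thm:many}
For every $n\ge2$,
\[
R_n^{\rm iid}\;\ge\;\frac14-\frac{2\ln n}{n}-\frac{1}{4n}-\frac{16\ln^2n}{n^2}.
\]
As $n\to\infty$,
\[
\sup_{I\in\mathcal I_n}\Reg(g_n,I)\;\le\;\frac14-(2-o(1))\frac{\ln n}{n}.
\]
Consequently both $R_n$ and $R_n^{\rm iid}$ equal $\frac14-(2+o(1))\frac{\ln n}{n}$.
\end{theorem}

\textbf{Interpretation.}
The constant $2$ comes from the following tradeoff, which the proof makes precise. Suppose that the prior is close to $1/2$ and that each $Z_i$ is small, with variance $d$. The first term of (\ref{eq:manyrule}) then improves on the squared error of the constant forecast by at least about $d$. The benchmark's squared error is roughly $e^{-nd/2}$. Nature wants both quantities to be small, and its best choice is $d\approx2\ln n/n$. Nature could try to avoid this tradeoff by giving the information to a few confident experts, whose reports barely move the average. The second term of (\ref{eq:manyrule}) prevents this.

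\section{Conclusion and Limitations}
We determined the minimax regret for two conditionally independent experts and gave a closed-form rule that attains it. The rule depends only on the product of the experts' odds, so its worst case can be certified by one line for each prior. For many experts, we determined the leading term of the best possible advantage over the constant forecast.

Our results concern binary outcomes, squared error, and experts who report exact posteriors under a common prior. We do not determine $R_n$ for any fixed $n\ge3$. The powers of $\ln n$ in (\ref{eq:manyrule}) were chosen to keep the proof short, and our analysis of that rule applies only when $n$ is very large. Exact values for other proper losses and for larger outcome spaces are natural next questions.

\newpage
\appendix
\part*{Appendix}

\section{Proofs for Two Experts}
Throughout this section, let
\[
c=\frac{\sqrt5-1}{2},\qquad \psi(u)=\frac{u^2(1-u)}{1+u}\quad\text{for }u\in[0,1].
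\]
Since $\psi'(u)=2u(1-u-u^2)/(1+u)^2$, the function $\psi$ increases on $[0,c]$ and decreases on $[c,1]$. Using $1-c=c^2$ and $1+c=1/c$, we obtain
\begin{equation}\label{eq:psi}
\max_{[0,1]}\psi=\psi(c)=c^5=\frac{5\sqrt5-11}{2}=\rho>0.09 .
\end{equation}

\noindent\textbf{Proof of Lemma \ref{lem:dual}:}
\begin{proof}
The first identity in (\ref{eq:pcoords}) follows from $2f^\star-1=(A^2-B^2)/(2(A+B)^2-(A-B)^2)$. The second follows from (\ref{eq:bayes2}), since $A:B=(1+p):(1-p)$ and $\mu:(1-\mu)=(1+m):(1-m)$. Subtracting them gives
\[
2(f^\star-X^\star)=\frac{p}{2-p^2}-\frac{p-m}{1-pm}=\frac{(1-p^2)(2m-p)}{(2-p^2)(1-pm)}.
\]
As $1-pm>0$, the hypothesis yields
\[
4(f^\star-X^\star)^2=\frac{G_m(p)}{1-pm}
\le\alpha\,\frac{1}{1-pm}+\beta\,\frac{1-p}{1-pm}
=\alpha\,\frac{1+mZ^\star}{1-m^2}+\beta\,\frac{1-Z^\star}{1+m},
\]
where the last step again uses (\ref{eq:pcoords}). Take expectations and use $\E[Z^\star]=m$.
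\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:lines}:}
\begin{proof}
Both claims hold at $p=\pm1$, where $G_m$ vanishes. Assume from now on that $|p|<1$.

\medskip\noindent\emph{Part (a).} Let $1/4\le m<1$. We must show that
\[
\Psi:=\frac{(1-m)\,G_m(p)}{(1+m)(1-p)}=\frac{(1-p)(1+p)^2(2m-p)^2(1-m)}{(2-p^2)^2(1-pm)(1+m)}\;\le\;\rho .
\]

Suppose first that $p\ge2m$. The AM--GM inequality gives $(1-p)(p-2m)^2\le\frac4{27}(1-2m)^3\le\frac1{54}$. We also have $(1+p)/(2-p^2)\le2$, $1-m\le1-pm$ and $1+m\ge5/4$. Hence
\begin{equation}\label{eq:easy}
\Psi\le\frac1{54}\cdot4\cdot\frac45=\frac8{135}<\rho .
\end{equation}

Now suppose that $p<2m$, and set $u=(2m-p)/(2-pm)$. Then
\[
1-u=\frac{(2+p)(1-m)}{2-pm},\qquad 1+u=\frac{(2-p)(1+m)}{2-pm},
\]
so $u\in(0,1)$ and
\begin{equation}\label{eq:factor1}
\Psi=\psi(u)\cdot\frac{(1-p)(1+p)^2(2-p)}{(2+p)(2-p^2)^2}\cdot\frac{(2-pm)^2}{1-pm}.
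\end{equation}
To eliminate $m$ from the last factor, note that
\[
2+pu=\frac{4-p^2}{2-pm},\qquad 2-p^2-pu=\frac{(4-p^2)(1-pm)}{2-pm}.
\]
Multiplying these and expanding,
\[
W:=\frac{(4-p^2)^2(1-pm)}{(2-pm)^2}=4-2p^2-p^3u-p^2u^2=(1-p)(2+p)^2+p^2(1-u)(1+u+p).
\]
The first term on the right is positive and the second is nonnegative. Equation (\ref{eq:factor1}) becomes
\begin{equation}\label{eq:factor2}
\Psi=\psi(u)\cdot\frac{(1-p)(2+p)}{W}\cdot\frac{(1+p)^2(2-p)^3}{(2-p^2)^2}.
\end{equation}

The last factor in (\ref{eq:factor2}) is at most $2+p+p^5$. Indeed,
\[
(2+p+p^5)(2-p^2)^2-(1+p)^2(2-p)^3=p^2(1-p^2)\,(2-3p+3p^3-p^5).
\]
For $p\le0$, the final bracket equals $2-3p(1-p^2)-p^5\ge2$. For $p\ge0$, it equals $(1-p)^2(2+p)+p^3(2-p^2)\ge0$. We conclude that
\[
\Psi\le\psi(u)\,\Phi,\qquad\text{where}\quad
\Phi=\frac{(1-p)(2+p)^2+p^5(1-p)(2+p)}{(1-p)(2+p)^2+p^2(1-u)(1+u+p)}.
\]
There are three cases.
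\begin{itemize}
\item If $p\le0$, then $\Phi\le1$, and $\Psi\le\rho$ by (\ref{eq:psi}).
\item If $p>0$ and $u\le5/6$, then $p^3(1-p)\le27/256<1/8$ gives
\[
p^3(1-p)(2+p)\le\frac14+\frac p8\le\frac{11}{36}+\frac p6\le(1-u^2)+p(1-u)=(1-u)(1+u+p).
\]
So again $\Phi\le1$ and $\Psi\le\rho$.
\item If $p>0$ and $u>5/6$, then $\Phi\le1+p^5/(2+p)\le4/3$. Since $5/6>c$, we also have $\psi(u)\le\psi(5/6)=25/396$. Hence $\Psi\le25/297<0.09<\rho$.
\end{itemize}
This proves (a).

\medskip\noindent\emph{Part (b).} For fixed $p$, the map $m\mapsto G_m(p)$ is convex, because it is the square of an affine function divided by a positive affine function. The claimed bound is affine in $m$. It therefore suffices to check the endpoints $m=0$ and $m=1/4$, that is,
\[
G_0(p)\le\frac1{16}\qquad\text{and}\qquad G_{1/4}(p)\le\frac{1-p}8 .
\]

With $q=|p|$, the first inequality says that $4q(1-q^2)\le2-q^2$. This holds because
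\[
4q^3-q^2-4q+2=\Big(q-\frac23\Big)^2\Big(4q+\frac{13}3\Big)+\frac2{27}>0 .
\]

For $p\ge1/2$, the second inequality follows from (\ref{eq:easy}), which gives $G_{1/4}(p)\le\frac53\cdot\frac8{135}(1-p)=\frac8{81}(1-p)$. For $p<1/2$, rewrite it as
\begin{equation}\label{eq:quintic}
8(1-p)\big[(1+p)(1-2p)\big]^2\le(2-p^2)^2(4-p).
\end{equation}
If $0\le p<1/2$, then $0\le(1+p)(1-2p)\le1$. The left side is thus at most $8$, while the right side is at least $(7/4)^2(7/2)>8$. If $p<0$, substitute $p=-x/(1+x)$ with $x>0$. The right side of (\ref{eq:quintic}) minus the left side, multiplied by $(1+x)^5$, equals
\[
(2+4x+x^2)^2(4+5x)-8(1+2x)(1+3x)^2=8+20x-8x^2-12x^3+44x^4+5x^5 .
\]
This is positive, since $8x^2+12x^3\le20\max\{x,x^4\}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:two}:}
\begin{proof}
\emph{Upper bound.} We have $f^\star(1-x_1,1-x_2)=1-f^\star(x_1,x_2)$, so exchanging the two outcomes preserves the regret. We may therefore assume that $m\ge0$. If $m\ge1/4$, Lemma \ref{lem:dual} and Proposition \ref{prop:lines}(a) give $4\,\Reg(f^\star,I)\le\rho$. If $m\le1/4$, Lemma \ref{lem:dual} and Proposition \ref{prop:lines}(b) give
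\[
4\,\Reg(f^\star,I)\le\frac{(1-4m)(1+m^2)+8m(1-m)^2}{16(1-m^2)}
=\frac1{12}-\frac{(1-6m)^2+m^2(5-12m)}{48(1-m^2)}\le\frac1{12}<\rho .
\]
Hence $R_2^{\rm iid}\le R_2\le\sup_{I\in\mathcal I_2}\Reg(f^\star,I)\le\rho/4$.

\emph{Lower bound \citep{abs}.} Let $\mu=(1-c)/2$ and $t=\mu/(1-\mu)=(1-c)/(1+c)$. Each expert receives a high signal with probability $1$ if $Y=1$, and independently with probability $t$ if $Y=0$. A high signal produces the forecast $1/2$. Both signals are high with probability $\mu+(1-\mu)t^2=t$, and on this event $X^\star=\mu/t=(1+c)/2$.

Exchanging the two outcomes gives a second structure. In it, the forecasts $(1/2,1/2)$ also have probability $t$, but $X^\star=(1-c)/2$ on that event. For any rule $f$, the number $f(1/2,1/2)$ is at distance at least $c/2$ from one of these two posteriors. On the corresponding structure the regret is at least $tc^2/4=\psi(c)/4=\rho/4$. Both structures have identically distributed signals, so $R_2^{\rm iid}\ge\rho/4$.
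\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:logit}:}
\begin{proof}
Keep $\mu$ and $t$ from the preceding proof, so that $t=\sqrt5-2$ and $t^2+4t=1$. For $h$ near zero, change the probability of a high signal given $Y=0$ to $te^{-h/2}$. A high signal now produces a forecast with log-odds $h/2$. If either signal is low, then $f_\gamma=X^\star=0$. Both signals are high with probability $\mu(1+te^{-h})$, in which case $X^\star=1/(1+te^{-h})$ and $f_\gamma=1/(1+e^{-\gamma h})$. The regret is therefore
\[
r(h)=\mu\,(1+te^{-h})\Big(\frac1{1+te^{-h}}-\frac1{1+e^{-\gamma h}}\Big)^2 .
\]
We have $r(0)=R_2$. Differentiating and using $t^2+4t=1$,
\[
\frac{r'(0)}{r(0)}=\frac{2t-(1+t)\gamma}{1-t}+\frac t{1+t}=\frac{1+t}{1-t}\Big(\frac12-\gamma\Big).
\]
If $\gamma\ne1/2$, it follows that $r(h)>R_2$ for some small $h$.

For $\gamma=1/2$, take the prior $1/5$ and let the second expert be uninformed. Let the first expert report $4/5$ with probability $32/133$ and $1/101$ with probability $101/133$. These reports average to $1/5$, so they define a valid structure, in which $X^\star=X_1$. The rule outputs $1/2$ and $1/21$, respectively. Its regret is
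\[
\frac{32}{133}\Big(\frac3{10}\Big)^2+\frac{101}{133}\Big(\frac1{21}-\frac1{101}\Big)^2>0.02165+0.00108>R_2. \qedhere
\]
\end{proof}

\section{Proof for Many Experts}
For a structure $I$ and a bounded function $\varphi$ of the forecasts, define
\[
U=1-\E\big[(Z^\star)^2\big],\qquad \Gamma(\varphi)=\E\big[2\varphi\,\omega-\varphi^2\big].
\]
In centered coordinates, $U$ is the benchmark's squared error and $\Gamma(\varphi)$ is the improvement of $\varphi$ over the constant forecast. Since $Z^\star$ is the conditional mean of $\omega$ given all the signals,
\begin{equation}\label{eq:decomp}
\E\big[(\varphi-Z^\star)^2\big]=\E\big[(\varphi-\omega)^2\big]-U=1-\Gamma(\varphi)-U .
\end{equation}
By (\ref{eq:density}), with the convention $0/0=0$,
\[
U=4\,\E\big[X^\star(1-X^\star)\big]=\E_Q\Big[\frac{4\mu(1-\mu)\Lambda_+\Lambda_-}{\mu\Lambda_++(1-\mu)\Lambda_-}\Big].
\]
The denominator is at most $\max\{\Lambda_+,\Lambda_-\}$ and at least $2\sqrt{\mu(1-\mu)\Lambda_+\Lambda_-}$. Therefore
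\begin{equation}\label{eq:U}
4\mu(1-\mu)\,\E_Q\big[\min\{\Lambda_+,\Lambda_-\}\big]\;\le\;U\;\le\;\E_Q\big[\sqrt{\Lambda_+\Lambda_-}\big].
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:many}, lower bound:}
\begin{proof}
Let $\sigma^2=8\ln n/n$. For $\theta\in\mathbb R$, let $I_\theta$ be the structure with prior log-odds $\theta$ in which, given $\omega$, the signals are i.i.d.\ with law $N(\theta+\omega\sigma^2/2,\ \sigma^2)$. The log-likelihood ratio of $S_i$ is $S_i-\theta$. Hence $\logit\,X_i=S_i$, whatever the value of $\theta$.

Two Gaussian densities with variance $\sigma^2$ and means $\sigma^2$ apart have Hellinger affinity $e^{-\sigma^2/8}$. Affinities multiply over independent coordinates, so (\ref{eq:U}) gives $U\le e^{-n\sigma^2/8}=1/n$ for every $I_\theta$.

Now draw $\theta$ from the density proportional to $\cosh(\theta/2)\,e^{-\theta^2/(2\sigma^2)}$. Since $\Prob(\omega\mid\theta)=e^{\omega\theta/2}/(2\cosh(\theta/2))$, the joint density of $(\theta,\omega)$ is proportional to $\exp(\omega\theta/2-\theta^2/(2\sigma^2))$. Thus $\omega$ is uniform, and $\theta\sim N(\omega\sigma^2/2,\sigma^2)$ given $\omega$.

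Set $T=\theta+\omega\sigma^2/2$. Then $T\sim N(\omega\sigma^2,\sigma^2)$ given $\omega$, so $\E[\omega\mid T]=\tanh T$. Given $(T,\omega)$, the log-odds of the forecasts are i.i.d.\ $N(T,\sigma^2)$. The forecasts are therefore independent of $\omega$ given $T$. For any rule $f$, with $\varphi=2f-1$, it follows that under this mixture
\[
\E\big[(\varphi-\omega)^2\big]\ge\E\big[\Var(\omega\mid T)\big]=1-\E[\tanh^2T]\ge1-\E[T^2]=1-\sigma^2-\sigma^4 .
\]
Averaging (\ref{eq:decomp}) over $\theta$ gives
\[
4\sup_\theta\Reg(f,I_\theta)\ge1-\sigma^2-\sigma^4-\frac1n ,
\]
which is the claimed bound.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:many}, upper bound:}
\begin{proof}
Clipping to $[-1,1]$ cannot increase the distance to $Z^\star$, so (\ref{eq:decomp}) gives $4\,\Reg(g_n,I)\le1-\Gamma(\varphi_n)-U$. Fix $\eta\in(0,1)$. We will show that
\begin{equation}\label{eq:goal}
\Gamma(\varphi_n)+U\ge(8-4\eta-o(1))\frac Ln\qquad\text{for all }I\in\mathcal I_n .
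\end{equation}
This suffices, because $\eta$ is arbitrary and $g_n$ does not depend on it. Below, $n$ is sufficiently large in terms of $\eta$ alone, and all asymptotic estimates are uniform in $I$.

Write $\varphi_n=a\bar Z+b$, where $a=2-1/L$, $\bar Z=\frac1n\sum_iZ_i$, and $b$ is the second term of (\ref{eq:manyrule}). Then $|b|\le\varepsilon:=L^{10}/n$. Define
\[
v=\frac1n\sum_i\E[Z_i^2],\qquad d=v-m^2=\frac1n\sum_i\Var(Z_i),\qquad N=\#\{i:|Z_i|>1/L\},\qquad \nu=\E[N].
\]
Since $\E[\omega\mid Z_i]=Z_i$, we have $\E[\bar Z\omega]=v$. Jensen's inequality gives $\E[\bar Z^2]\le v$. Using $1\le a\le2$, we obtain
\begin{align}
\Gamma(a\bar Z)&=2av-a^2\,\E[\bar Z^2]\;\ge\;a(2-a)v\;\ge\;v/L,\label{eq:base}\\
\Gamma(\varphi_n)&=\Gamma(a\bar Z)+2\E[b\omega]-2a\E[\bar Zb]-\E[b^2]\;\ge\;\Gamma(a\bar Z)+2\E[b\omega]-4\varepsilon\sqrt v-\varepsilon^2.\label{eq:total}
\end{align}

\medskip\noindent\emph{Case 1: $v\ge L^3/n$.}
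The likelihood ratio of $Z_i$ between $\omega=1$ and $\omega=-1$ is proportional to $(1+Z_i)/(1-Z_i)$, which is increasing. So $Z_i$ is stochastically larger given $\omega=1$ than given $\omega=-1$. The $Z_i$ are conditionally independent and $b$ is nondecreasing in each of them, so $\E[b\mid\omega=1]\ge\E[b\mid\omega=-1]$. Thus $\Cov(b,\omega)\ge0$, and $\E[b\omega]\ge m\,\E[b]\ge-\varepsilon\sqrt v$. In this case $\varepsilon/\sqrt v=o(1/L)$, so (\ref{eq:base}) and (\ref{eq:total}) give
\[
\Gamma(\varphi_n)\ge\frac vL-6\varepsilon\sqrt v-\varepsilon^2\ge\frac v{2L}\ge\frac{L^2}{2n}.
\]
As $U\ge0$, this implies (\ref{eq:goal}).

\medskip\noindent\emph{A bound for the remaining cases.}
From now on, assume that $v<L^3/n$. Then $|m|\le\sqrt v\le1/L$, $\mu\in[1/3,2/3]$, and $4\varepsilon\sqrt v+\varepsilon^2\le1/n$. Markov's inequality gives $\nu\le nvL^2\le L^5$.

Let $K=\sum_i\mathrm{sgn}(Z_i)\mathbf 1\{|Z_i|>1/L\}$. Using $\E[\omega\mid Z_i]=Z_i$ again,
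\[
\E[K\omega]=\sum_i\E\big[|Z_i|\,\mathbf 1\{|Z_i|>1/L\}\big]\ge\frac\nu L .
\]
Clipping changes $K$ by at most $\max\{N-L^7,0\}\le N(N-1)/L^7$. Conditional independence gives $\E[N(N-1)\mid\omega]\le\E[N\mid\omega]^2$. Each outcome has probability at least $1/3$, so $\E[N\mid\omega]\le3\nu$, and hence $\E[N(N-1)]\le3\nu^2$. Since $\nu\le L^5$,
\[
2\E[b\omega]\ge\frac{2L^3}n\Big(\frac\nu L-\frac{3\nu^2}{L^7}\Big)\ge\frac{L^2\nu}n .
\]
Substituting into (\ref{eq:total}),
\begin{equation}\label{eq:small}
\Gamma(\varphi_n)\ge\Gamma(a\bar Z)+\frac{L^2\nu-1}{n}.
\end{equation}

\medskip\noindent\emph{Case 2: $\nu\ge1/4$.}
By (\ref{eq:base}) and (\ref{eq:small}), we have $\Gamma(\varphi_n)\ge(L^2/4-1)/n$, which implies (\ref{eq:goal}).

\medskip\noindent\emph{Case 3: $nd\ge(2-\eta)L$.}
The conditional mean $\E[\bar Z\mid\omega]$ is affine in $\omega$, and $\Cov(\bar Z,\omega)=d$. Its variance is therefore $d^2/(1-m^2)$. Conditional independence gives $\E[\Var(\bar Z\mid\omega)]\le d/n$. Since $d\le L^3/n$, it follows that
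\[
\Var(\bar Z)\le\frac{d^2}{1-m^2}+\frac dn=o(d).
\]
Hence
\[
\Gamma(a\bar Z)=a(2-a)m^2+2ad-a^2\,\Var(\bar Z)\ge(4-o(1))\,d\ge(8-4\eta-o(1))\frac Ln .
\]
Together with (\ref{eq:small}), this gives (\ref{eq:goal}).

\medskip\noindent\emph{Case 4: $\nu<1/4$ and $nd<(2-\eta)L$.}
By (\ref{eq:base}) and (\ref{eq:small}), we have $\Gamma(\varphi_n)\ge-1/n$. We show that $U$ is large. Under $Q$, the variables $\xi_i=Z_i-m$ are independent and have their original marginal laws. They have mean zero, and $\sum_i\E_Q[\xi_i^2]=nd\le2L$. Consider the three events
\[
\max_i|Z_i|\le\frac1L,\qquad
\Big|\sum_i\xi_i\Big|\le4\sqrt L,\qquad
\sum_i\xi_i^2\,\mathbf 1\{|\xi_i|\le2/L\}\le nd+1 .
\]
The first fails with $Q$-probability at most $\nu<1/4$, by a union bound. The second fails with probability at most $1/8$, by Chebyshev's inequality. The sum in the third has mean at most $nd$ and variance at most $(2/L)^2nd\le8/L$, so that event fails with probability at most $8/L\le1/8$. All three therefore hold with $Q$-probability at least $1/2$.

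On their intersection, $|\xi_i|\le2/L$ for every $i$, and so $\sum_i\xi_i^2\le nd+1$. We have $\Lambda_\pm=\prod_i\big(1\pm\xi_i/(1\pm m)\big)$, and $\ln(1+w)\ge w-w^2/2-|w|^3$ for $|w|\le1/2$. Thus, for both signs,
\[
\ln\Lambda_\pm\ge-\frac{4\sqrt L}{1-|m|}-\Big(\frac12+O\Big(\frac1L\Big)\Big)(nd+1)\ge-\Big(1-\frac\eta2\Big)L-O(\sqrt L).
\]
Since $4\mu(1-\mu)\ge8/9$, the first inequality in (\ref{eq:U}) gives
\[
U\ge\frac49\,n^{-1+\eta/2}\,e^{-O(\sqrt L)}\ge\frac{9L}n
\]
for large $n$. So $\Gamma(\varphi_n)+U\ge8L/n$, and (\ref{eq:goal}) holds in all four cases.
\end{proof}

\end{document}
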